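# A Convex and Lipschitz Loss Function for Multivariate Gaussian Forecasting, and the Covariance Factors That Admit One

Claude

*Autonomous unpublished manuscript*

## Abstract

For a univariate Gaussian forecast, the continuous ranked probability score (CRPS) is strictly proper, and it is convex and Lipschitz in the mean and standard deviation. MVG-CRPS (Zheng & Sun, 2024) carries strict propriety over to multivariate Gaussian (MVG) forecasts but loses the other two properties. We construct the resolvent score, which is strictly proper for nondegenerate Gaussians in every dimension $N$. For every observation, it is convex and $7N$-Lipschitz in the mean and the symmetric square root of the covariance. We also show that this factor is essentially forced. Suppose $\Sigma=LL^\top$, where $L$ ranges over a convex set that produces exactly the positive definite matrices. A strictly proper score convex in $(\mu,L)$ exists if and only if that set is the positive definite cone times a fixed matrix. In particular, for $N\ge2$, no strictly proper score is convex in the mean and the Cholesky factor. On a well-conditioned parameter set, the resolvent score's ratio of Lipschitz constant to curvature is optimal among all proper scores, up to an absolute constant.

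## 1 Introduction

A probabilistic forecaster is usually trained by minimizing a scoring rule over the parameters of its output distribution. Three properties of the rule matter for this purpose. Strict propriety makes the true distribution the target. Convexity rules out spurious local minima when the outputs are affine in the trainable weights. A Lipschitz bound that holds for all observations limits the effect of any outlier on a gradient step.

In one dimension the CRPS has all three. With $\xi$ standard normal,
$$\operatorname{CRPS}(\mathcal N(\mu,\sigma^2),z)=\mathbb E|\mu+\sigma\xi-z|-\sigma/\sqrt\pi ,$$
which is visibly convex and Lipschitz in $(\mu,\sigma)$.

Zheng & Sun (2024) sought a robust multivariate counterpart. Their MVG-CRPS sums the CRPS over the principal axes of the forecast, and they proved it strictly proper for Gaussians. It grows only linearly in the error. However, it jumps at repeated eigenvalues, so it is neither convex nor Lipschitz. The usual alternatives also lack at least one of these properties (Table 1).

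**Table 1.** Strictly proper scores for Gaussians in dimension $N\ge2$.

| Score | Parameters | Convex | Lipschitz |
|---|---|---|---|
| Log-score | $(\mu,\Sigma^{1/2})$ | no | no |
| Log-score | $(\Sigma^{-1}\mu,\Sigma^{-1})$ | yes | no |
| Concomitant loss, Eq. (1) | $(\mu,\Sigma^{1/2})$ | yes | no |
| Energy score | $(\mu,\Sigma^{1/2})$ | no | yes |
| MVG-CRPS | $(\mu,\Sigma^{1/2})$ | no | no |
| **Resolvent score, Eq. (3)** | $(\mu,\Sigma^{1/2})$ | **yes** | **yes** |

We determine when the three properties can be had together. Throughout, propriety is relative to nondegenerate Gaussians, as it is for MVG-CRPS. Our contributions are as follows.

- We give an explicit strictly proper score that is convex and $7N$-Lipschitz in $(\mu,\Sigma^{1/2})$, with no restriction on the eigenvalues. It is invariant under rigid motions and homogeneous of degree one (Theorem A.1).
- We classify the convex sets of factors that produce exactly the positive definite covariances and admit a convex strictly proper score. They are the sets $\{AW:A\succ0\}$ with $W$ fixed. The impossibility half assumes neither robustness nor invariance (Theorem B.1).
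- We show that the expected value of MVG-CRPS cannot be kept. For $N\ge2$, a translation-invariant proper score that is convex in $(\mu,\Sigma^{1/2})$ and has the entropy of MVG-CRPS must be quadratic in the error (Theorem C.1).
- For $I\preceq\Sigma^{1/2}\preceq2I$ and $|\mu|\le\sqrt N/8$, every proper score has a Lipschitz-to-curvature ratio of at least $N$, and ours has ratio $O(N)$ (Theorem D.1). On this set, one pass of stochastic gradient descent has mean squared error $O(N^2(1/n+\varepsilon^2))$ under contamination of level $\varepsilon\le1/2$ (Corollary D.2).

## 2 Related Work

### 2.1 Probabilistic Forecasting

Gaussian forecasters commonly output a Cholesky factor or a low-rank-plus-diagonal covariance (Salinas et al., 2019). The log-score becomes convex when the model instead outputs the precision matrix or a triangular factor of it (Barratt & Boyd, 2021; Zhao & Feng, 2026). These losses have unbounded gradients.

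A second route to convexity is the concomitant scale of Huber (1981), developed through perspective functions by Combettes & Müller (2020). It gives robust convex losses for scalar scales. The closest work to ours is its matrix version by Massias et al. (2018). With $L=\Sigma^{1/2}$ and $r=z-\mu$, their data term is proportional to
$$r^\top L^{-1}r+\operatorname{tr}L. \tag{1}$$
This loss is jointly convex and strictly proper, but quadratic in $r$. It is our starting point.

Robust M-estimators of a full scatter matrix are usually analysed through geodesic convexity (Wiesel, 2012; Dümbgen & Tyler, 2016). That property need not survive when the matrix is an affine function of covariates.

### 2.2 Scoring Rules

Gneiting & Raftery (2007) and Waghmare & Ziegel (2025) survey proper scores and their use in estimation. Multivariate extensions of the CRPS include the energy score, the conditional CRPS (Roordink & Hess, 2023) and MVG-CRPS. Finocchiaro & Frongillo (2018) study when a real-valued property can be elicited by a convex loss. We know of no earlier score that is strictly proper for all nondegenerate Gaussians in dimension $N\ge2$ and is also convex and Lipschitz in the mean and a covariance factor.

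## 3 Our Method

### 3.1 Multivariate Probabilistic Forecasting

Let $\mathbb S$, $\mathbb S_+$ and $\mathbb S_{++}$ be the symmetric, positive semidefinite and positive definite $N\times N$ matrices, and let $d=N(N+1)/2$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm, with $\|(\mu,L)\|^2=|\mu|^2+\|L\|^2$. Inside expectations, $\xi\sim\mathcal N(0,I)$.

A *score* is a real function $S(\mu,\Sigma;z)$, with $\Sigma\in\mathbb S_{++}$, that is Borel in $z$ and integrable under every nondegenerate Gaussian. For forecasts $\theta$ and $\theta'$, its *divergence* is
$$D(\theta',\theta)=\mathbb E_{z\sim\theta}\,[S(\theta';z)-S(\theta;z)].$$
The score is *proper* if $D\ge0$, and *strictly proper* if, in addition, $D$ vanishes only for equal distributions. Its *entropy* is $\mathbb E_{z\sim\theta}S(\theta;z)$. It is *translation invariant* if it depends on $(\mu,z)$ only through $z-\mu$.

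Given a parameterization, we call the score *convex* if it is convex in the parameters for every $z$. We call it *$G$-Lipschitz* if it is Lipschitz in the parameters with the same constant $G$ for every $z$.

If $\Sigma^{1/2}=\sum_i\sigma_iu_iu_i^\top$ is a spectral decomposition, MVG-CRPS equals
$$\sum_{i=1}^N\operatorname{CRPS}\big(\mathcal N(0,\sigma_i^2),\,u_i^\top(z-\mu)\big).$$
Its entropy is $\operatorname{tr}\Sigma^{1/2}/\sqrt\pi$.

### 3.2 The Resolvent Score as Loss Function for Multivariate Forecasting

The gradient of (1) in $L$ is $I-pp^\top$, where $p=L^{-1}r$ is unbounded. To bound it, we shift $L$ by the root mean square error:
$$\tau=\frac{|r|}{\sqrt N},\qquad p=(L+\tau I)^{-1}r,\qquad\text{so that}\quad |p|\le\sqrt N .$$
The difficulty is that $\mathbb E\,pp^\top$ now depends on the whole spectrum of $L$. We need a convex replacement for $\operatorname{tr}L$ whose expected gradient equals this matrix at every $L$.

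The classical size-bias identity for chi-squared variables supplies one. If $T\sim\chi^2_2$ is independent of $\xi$, then for measurable $f\ge0$,
$$\mathbb E[\xi_i^2f(\xi_i^2)]=\mathbb E f(\xi_i^2+T), \tag{2}$$
because $x$ times the $\chi_1^2$ density is the $\chi^2_3$ density. It turns each eigenvalue of $\mathbb E\,pp^\top$ into the mean of a single increasing function of $\sigma_i/\tau$. That function and its primitive are
$$\psi(x)=\mathbb E\Big(1+\sqrt{x^{-2}+T/N}\Big)^{-2},\qquad \Psi(x)=\int_0^x\psi(s)\,ds .$$

With $M=N(2+\ln 16N)$, we define the **resolvent score** of the forecast $\mathcal N(\mu,L^2)$, $L\in\mathbb S_{++}$, by
$$\boxed{\ \operatorname{RS}(L,r)=r^\top(L+\tau I)^{-1}r+\tau\operatorname{tr}\Psi(L/\tau)+M\tau\ } \tag{3}$$
Here $\Psi$ acts on eigenvalues. At $r=0$ we take the limit $\psi(\infty)\operatorname{tr}L$.

The first term fits the data, the second restores propriety, and the third preserves convexity when $\tau$ is tied to $r$. The gradient in $L$ is $\psi(L/\tau)-pp^\top$, which involves no derivative of an eigenvector. For a given $N$, the scalar functions $\psi$ and $\Psi$ can be tabulated once. Appendix A proves that the score is strictly proper, convex and Lipschitz.

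## 4 Evaluation

All comparisons in this section are analytical.

### 4.1 Models

A *factor head* is a convex set $\mathcal C\subset\mathbb R^{N\times m}$ with $\{LL^\top:L\in\mathcal C\}=\mathbb S_{++}$. The model outputs $(\mu,L)\in\mathbb R^N\times\mathcal C$ and forecasts $\mathcal N(\mu,LL^\top)$. Cholesky factors and symmetric roots are examples.

Appendix B shows that a factor head admits a convex strictly proper score exactly when $\mathcal C=\mathbb S_{++}W$ for a fixed $W$. Such a head applies a positive definite map to one reference Gaussian. Whenever a convex strictly proper score exists, it can also be chosen Lipschitz.

The head $\Sigma=LL^\top+\operatorname{diag}(\mathbf d)$ used by Zheng & Sun admits no convex strictly proper score for a simpler reason: $L$ and $-L$ give the same forecast, while their midpoint gives another. For translation-invariant scores, Proposition B.3 also rules out being both convex and Lipschitz in $(\mu,\Sigma)$ or in the natural parameters.

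### 4.2 Toy Example

Take $N=2$, $\mu=0$ and $z=(R,0)$. Let $L\to I$, first with eigenvectors along the axes and then with eigenvectors along the diagonals. The two limits of MVG-CRPS are $R+O(1)$ and $\sqrt2R+O(1)$. The score therefore has a jump that grows with the outlier.

As $R\to\infty$, the energy score minus $R$ tends to $-\mathbb E|L\xi|/\sqrt2$. Now $\mathbb E|L\xi|$ equals $2\sqrt{2/\pi}$ at $\operatorname{diag}(2,0)$ and $\operatorname{diag}(0,2)$, but only $\sqrt{\pi/2}$ at their midpoint. Convexity thus fails at nearby positive definite matrices for large $R$.

The obstruction for Cholesky factors is also visible in this dimension. The two limiting factors $\left(\begin{smallmatrix}0&0\\ \pm t&0\end{smallmatrix}\right)$ describe the same distribution for every $t$. Appendix B shows that this forces a convex proper score to be affine in the off-diagonal entry for almost every observation.

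### 4.3 Quantitative Evaluation

Any Lipschitz constant can be reduced by rescaling the score, so it must be compared with the score's curvature. Let
$$\Theta=\{(\mu,L):\ |\mu|\le\sqrt N/8,\ \ I\preceq L\preceq2I\},\qquad L=\Sigma^{1/2}.$$
Say that a score has *curvature* $a>0$ if $D(\theta',\theta)\ge a\|\theta'-\theta\|^2$ on $\Theta$. Appendix D shows that $G/a\ge N$ for every such $G$-Lipschitz score, convex or not. The resolvent score has $G=7N$ and a curvature that is an absolute constant. Convexity therefore costs at most a constant factor in this ratio.

### 4.4 Qualitative Evaluation

One might hope for a smaller change to MVG-CRPS that keeps its entropy, a sum of univariate CRPS entropies. Appendix C rules this out for $N\ge2$ among translation-invariant proper scores convex in $(\mu,\Sigma^{1/2})$. The only candidates are a multiple of (1) plus a linear function of $r$, and these are not robust.

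## 5 Conclusion

The strict propriety, convexity and bounded gradients of the Gaussian CRPS can be retained together in every dimension. Among factor heads, this is possible exactly for the symmetric root and its versions with a different reference Gaussian.

The resolvent score has limitations. Like MVG-CRPS, it needs an eigendecomposition and is proved proper only for Gaussians. It is defined through a scalar integral and does not reduce to the CRPS at $N=1$. Our contamination bound grows with $N$, and we have run no experiments. The classification does not cover arbitrary nonlinear output maps, such as a Cholesky factor with exponentiated diagonal.

## References

- Artin, E. (1957). *Geometric Algebra*. Interscience.
- Barratt, S. and Boyd, S. (2021). Covariance prediction via convex optimization. arXiv:2101.12416.
- Combettes, P. L. and Müller, C. L. (2020). Perspective maximum likelihood-type estimation via proximal decomposition. *Electron. J. Stat.* 14. arXiv:1805.06098.
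- Dümbgen, L. and Tyler, D. E. (2016). Geodesic convexity and regularized scatter estimators. arXiv:1607.05455.
- Finocchiaro, J. and Frongillo, R. (2018). Convex elicitation of continuous properties. *NeurIPS*.
- Gneiting, T. and Raftery, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. *JASA* 102.
- Hampel, F. R., Ronchetti, E. M., Rousseeuw, P. J. and Stahel, W. A. (1986). *Robust Statistics: The Approach Based on Influence Functions*. Wiley.
- Huber, P. J. (1981). *Robust Statistics*. Wiley.
- Lacoste-Julien, S., Schmidt, M. and Bach, F. (2012). A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002.
- Massias, M., Fercoq, O., Gramfort, A. and Salmon, J. (2018). Generalized concomitant multi-task Lasso for sparse multimodal regression. *AISTATS*. arXiv:1705.09778.
- Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.
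- Roordink, D. and Hess, S. (2023). Scoring rule nets: beyond mean target prediction in multivariate regression. *ECML PKDD*. arXiv:2409.14456.
- Salinas, D., Bohlke-Schneider, M., Callot, L., Medico, R. and Gasthaus, J. (2019). High-dimensional multivariate forecasting with low-rank Gaussian copula processes. *NeurIPS*.
- Waghmare, K. and Ziegel, J. (2025). Proper scoring rules for estimation and forecast evaluation. arXiv:2504.01781.
- Wiesel, A. (2012). Geodesic convexity and covariance estimation. *IEEE Trans. Signal Process.* 60.
- Zhao, H. and Feng, H. (2026). Convex reparameterization and self-concordant algorithms for multivariate regression with covariance estimation. arXiv:2608.18441.
- Zheng, V. Z. and Sun, L. (2024). MVG-CRPS: A robust loss function for multivariate probabilistic forecasting. arXiv:2410.09133.

# Appendix

**Contents**

- A. Properties of the Resolvent Score
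- B. Covariance Parameterization
- C. Scores with the Entropy of MVG-CRPS
- D. Gradient Bounds and Training Procedure

## A Properties of the Resolvent Score

**Theorem A.1.** *For every $N\ge1$, the resolvent score is strictly proper for nondegenerate Gaussians. It is convex and $7N$-Lipschitz in $(\mu,L)\in\mathbb R^N\times\mathbb S_{++}$, and $\sqrt N(4+\ln16N)$-Lipschitz in $z$. For $t>0$ and orthogonal $O$,*
$$\operatorname{RS}(tOLO^\top,tOr)=t\operatorname{RS}(L,r).$$

**Proof.** The last identity is immediate from (3).

*Step 1: the scalar function.* Put $h=\sqrt{x^{-2}+T/N}$. Then $0<\psi<1$ and
$$\psi'(x)=\mathbb E\,\frac{2}{x^3h(1+h)^3}>0. \tag{4}$$
Substitute $v=1/x$, so that $h=\sqrt{v^2+T/N}$. Then
$$\int_0^\infty x\psi'(x)\,dx=\mathbb E\int_0^\infty\frac{2\,dv}{h(1+h)^3}\le\mathbb E\int_0^1\frac{2\,dv}{h}+\int_1^\infty\frac{2\,dv}{(1+v)^3}=2\,\mathbb E\operatorname{arsinh}\sqrt{N/T}+\frac14 .$$
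Use $\operatorname{arsinh}u\le\ln(1+2u)$, Jensen's inequality and $\mathbb ET^{-1/2}=\sqrt{\pi/2}$. The right side is at most $2\ln(1+\sqrt{2\pi N})+\frac14\le\ln16N$. Hence
$$0\le x\psi(x)-\Psi(x)=\int_0^xs\psi'(s)\,ds\le\ln16N. \tag{5}$$

Let $X,X'\in\mathbb S_{++}$ have eigenpairs $(x_j,u_j)$ and $(x_i',u_i')$, with all eigenvalues in a compact interval $J\subset(0,\infty)$. The standard expansion behind Klein's inequality gives
$$\begin{aligned}\Delta(X',X)&:=\operatorname{tr}\big[\Psi(X')-\Psi(X)-\psi(X)(X'-X)\big]\\&=\sum_{i,j}(u_j^\top u_i')^2\big[\Psi(x_i')-\Psi(x_j)-\psi(x_j)(x_i'-x_j)\big]\ \ge\ \tfrac12\Big(\min_J\psi'\Big)\|X'-X\|^2 .\end{aligned} \tag{6}$$

*Step 2: gradients.* Let $F(L,r,\tau)$ be the right side of (3), with $\tau>0$ treated as a free variable. Write $X=L/\tau$, $y=r/\tau$ and $p=(L+\tau I)^{-1}r$. Then
$$\partial_\tau F=M-|p|^2-\operatorname{tr}[X\psi(X)-\Psi(X)].$$
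Now let $r\ne0$ and $\tau=|r|/\sqrt N$. We have $|y|^2=N$ and $|p|^2\le N$, so (5) gives $N\le\partial_\tau F\le M$. Since $\nabla_r\tau=y/N$,
$$\nabla_L\operatorname{RS}=\psi(X)-pp^\top,\qquad\nabla_r\operatorname{RS}=2p+\partial_\tau F\cdot y/N .$$
Both $\psi(X)$ and $pp^\top$ are positive semidefinite, so $\|\nabla_L\operatorname{RS}\|^2\le N+N^2$. Also $|\nabla_r\operatorname{RS}|\le\sqrt N(4+\ln16N)\le6.8N$. The full gradient therefore has norm at most $7N$.

*Step 3: convexity.* Take a second point $(L',r')$ with $r'\ne0$, and define $\tau',X',y'$ in the same way. Let $\mathcal B$ be $\operatorname{RS}(L',r')$ minus the value at $(L',r')$ of the tangent plane at $(L,r)$. By the chain rule, $\mathcal B$ is the corresponding remainder of $F$ plus
$$\partial_\tau F\cdot\Big(\tau'-\frac{y^\top r'}N\Big)=\partial_\tau F\cdot\frac{\tau'|y'-y|^2}{2N}\ \ge\ \frac{\tau'}2|y'-y|^2 .$$
The first term of $F$ equals $\sup_v\{2v^\top r-v^\top(L+\tau I)v\}$. It is convex, so its remainder is nonnegative. The remainder of the second term is exactly $\tau'\Delta(X',X)$, and the third term is linear. Therefore
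$$\mathcal B\ \ge\ \tau'\Big[\Delta(X',X)+\tfrac12|y'-y|^2\Big]\ \ge\ 0. \tag{7}$$
Thus $\operatorname{RS}$ is the supremum of its tangent planes at points with $r\neq0$. This remains true at $r=0$, by continuity in $r$ and boundedness of the gradients. Convexity and both Lipschitz bounds follow.

*Step 4: the expected gradient vanishes at the truth.* By orthogonal invariance, assume $L=\operatorname{diag}(\sigma_1,\dots,\sigma_N)$ and $r=L\xi$. The vector $\nabla_r\operatorname{RS}$ is odd in $r$. For $i\ne j$, the $(i,j)$ entry of $\nabla_L\operatorname{RS}$ is odd in $\xi_i$. These all have mean zero.

For a diagonal entry, apply (2) conditionally on the other coordinates. Replacing $\xi_i^2$ by $\xi_i^2+T$ replaces $\tau^2$ by $\tau^2+\sigma_i^2T/N$. Hence
$$\mathbb E\,p_i^2=\mathbb E\frac{\sigma_i^2\xi_i^2}{(\sigma_i+\tau)^2}=\mathbb E\frac{\sigma_i^2}{\big(\sigma_i+\sqrt{\tau^2+\sigma_i^2T/N}\big)^2}=\mathbb E\,\psi(\sigma_i/\tau).$$
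So $\mathbb E\nabla\operatorname{RS}(L,L\xi)=0$.

*Step 5: strict propriety.* Let $\theta=(\mu,L)$ be the truth and $\theta'=(\mu',L')$ the forecast. Put $r=L\xi$ and $r'=r+\mu-\mu'$. Step 4 gives
$$D(\theta',\theta)=\mathbb E\,\mathcal B\ge0. \tag{8}$$
If $D=0$, then (6) and (7) give $(L',r')=t(L,r)$ almost surely, with $t=\tau'/\tau$. The relation $L'=tL$ makes $t$ nonrandom. Then $(t-1)r=\mu-\mu'$ is nonrandom too, so $t=1$ and $\theta'=\theta$. ∎

## B Covariance Parameterization

**Theorem B.1.** *For a factor head $\mathcal C\subset\mathbb R^{N\times m}$, the following are equivalent.*

1. *Some strictly proper score is convex in $(\mu,L)\in\mathbb R^N\times\mathcal C$.*
2. *$\mathcal C=\{AW:A\in\mathbb S_{++}\}$ for some $W\in\mathbb R^{N\times m}$ of rank $N$.*
3. *Some translation-invariant strictly proper score is convex and Lipschitz on $\mathbb R^N\times\mathcal C$.*

*For $N\ge2$, the set of Cholesky factors contains a line, so it satisfies none of these.*

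Besides invariance of domain, we use three standard facts.

- **(F1)** Let $g$ be finite and convex on a relatively open convex set $U$, and let $L_0\in U$. The closure $\bar g$ is a closed convex function that agrees with $g$ on $U$. For $A\in\bar U$, it satisfies $\bar g(A)=\lim_{\epsilon\downarrow0}g(\epsilon L_0+(1-\epsilon)A)\in(-\infty,\infty]$ (Rockafellar, 1970, Theorems 7.4 and 7.5).
- **(F2)** If a closed proper convex function is finite and affine on one line, it is affine on every parallel line through its domain (ibid., Theorem 8.8).
- **(F3)** A bijection between real projective spaces of dimension at least two that maps lines onto lines is induced by a linear isomorphism (Artin, 1957, Chapter II).

We first isolate the geometric part of the argument.

**Lemma B.2.** *Let $\mathcal K\subset\mathbb R^{N\times m}$ be a closed convex cone of dimension at most $d$ that contains no line. Suppose that for every unit vector $x$ there is a unit vector $w$ with $xw^\top\in\mathcal K$. Then $\mathcal K\supset\mathbb S_+W$ for some $W$ of rank $N$.*

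**Proof.** For a subspace $E\subset\mathbb R^N$, let $V(E)$ be the span of the matrices $xw^\top\in\mathcal K$ with $x\in E$. For $0\ne u\in E$, let $Y(E,u)=\{B^\top u:B\in V(E)\}$. This is the span of those $w$ for which $xw^\top\in\mathcal K$ for some $x\in E$ with $x^\top u\ne0$. The map $B\mapsto B^\top u$ vanishes on $V(E\cap u^\perp)$, so
$$\dim V(E)\ge\dim V(E\cap u^\perp)+\dim Y(E,u). \tag{9}$$

We claim that
$$\text{every unit }x\in E\text{ has a unit }w\in Y(E,u)\text{ with }xw^\top\in\mathcal K. \tag{10}$$
This is clear when $x^\top u\ne0$. The remaining $x$ are limits of these, and (10) follows by compactness of the sphere and closedness of $\mathcal K$.

Since $\mathcal K$ is closed and contains no line, some matrix $P$ has positive inner product with every nonzero element of $\mathcal K$. The pair in (10) then satisfies $x^\top Pw>0$. So no nonzero vector of $E$ is orthogonal to $PY(E,u)$, and $\dim Y(E,u)\ge\dim E$.

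Extend $E\cap u^\perp\subset E$ to a complete flag and sum (9) along it. This gives
$$d\ge\dim V(\mathbb R^N)\ge1+2+\dots+N=d.$$
Every inequality used is therefore an equality. For all $E$ and $u$, with $k=\dim E$,
$$\dim V(E)=k(k+1)/2,\qquad\dim Y(E,u)=k .$$
The case $k=1$ and the absence of lines show that the unit vector $w=w(x)$ is unique. By (10), $Y(E,u)$ equals $Y(E):=\operatorname{span}\{w(x):x\in E,\ |x|=1\}$ for every $u$.

Now let $E$ be a plane. Then $V(E)$ is a hyperplane in the four-dimensional space $E\otimes Y(E)$. So a nonzero bilinear form $\beta$ on $E\times Y(E)$ satisfies $\beta(x,w(x))=0$ for all unit $x\in E$.

Suppose $\beta$ has rank one, say $\beta(x,w)=(u^\top x)\,\ell(w)$ with $u\in E$. Then $\ell$ vanishes on $Y(E,u)=Y(E)$, a contradiction. Hence $\beta$ is nondegenerate. It follows that $[x]\mapsto[w(x)]$ is induced on $E$ by a linear isomorphism $E\to Y(E)$.

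The map $[x]\mapsto[w(x)]$ is thus injective and sends projective lines onto lines. Its image is a projective subspace spanning $Y(\mathbb R^N)$, so it is the whole projective space of $Y(\mathbb R^N)$. We conclude that $w(x)$ is parallel to $W^\top x$ for a fixed $W$ of rank $N$. This is trivial for $N=1$, was just shown for $N=2$, and follows from (F3) for $N\ge3$.

For each $[x]$, exactly one of $\pm xx^\top W$ lies in $\mathcal K$. Both alternatives are closed conditions and projective space is connected, so the sign is constant. Absorb it into $W$ and take nonnegative combinations. ∎

**Proof of Theorem B.1.** Clearly 3 implies 1.

Assume 2 and put $H=(WW^\top)^{1/2}$. If $L=AW$, then $HLL^\top H=(HAH)^2$, and $A=LW^\top H^{-2}$ is linear in $L$. Transform both forecast and observation by $H$ and apply the resolvent score. The result is $\operatorname{RS}(HAH,H(z-\mu))$, which satisfies 3 by Theorem A.1.

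Now assume 1. Write $q(L)=LL^\top$ and $f(\mu,L;z)=S(\mu,q(L);z)$. Let $U$ be the relative interior of $\mathcal C$, and fix $L_0\in U$.

*Step 1: dimension.* Suppose $q(L_1)=q(L_2)$. Both factors minimize the expected score under $\mathcal N(0,q(L_1))$, so their midpoint does too. By strict propriety the midpoint has the same covariance, and hence the same Frobenius norm. This forces $L_1=L_2$. Thus $q$ is injective on $\mathcal C$, and invariance of domain gives $\dim\mathcal C\le d$.

*Step 2: the cone.* Since $\|L\|^2=\operatorname{tr}q(L)$, we have $0\in\bar{\mathcal C}$. Let
$$\mathcal K=\{B:\ tB\in\bar{\mathcal C}\text{ for all }t\ge0\}.$$
This is a closed convex cone of dimension at most $d$. For a unit vector $x$, choose $L_k\in\mathcal C$ with $q(L_k)=k^2xx^\top+I$. The sequence $L_k/k$ is bounded. Any limit point $B$ lies in $\mathcal K$, because $(t/k)L_k\in\bar{\mathcal C}$ for $k\ge t$. It satisfies $BB^\top=xx^\top$, so $B=xw^\top$ with $|w|=1$.

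Steps 3 to 5 show that $\mathcal K$ contains no line.

*Step 3: smoothing.* Let $\rho$ be a continuous probability density with compact support. For $L\in U$, put
$$g(L,r)=\int\rho(x)f(x,L;x+r)\,dx=\int\rho(z-r)f(z-r,L;z)\,dz .$$
On a compact subset of $\mathbb R^N\times U$, a convex function is bounded in absolute value by a constant times the sum of its absolute values at finitely many points. The constant and the points depend only on the subset. On that subset we therefore have $|f(\cdot\,;z)|\le\Lambda(z)$, where $\Lambda$ is integrable under every nondegenerate Gaussian.

Dominated convergence shows that $g$ is continuous. Since $\int\Lambda(z)e^{-\delta|z|^2/2}dz<\infty$, we also have $|g(L,r)|\le C_\delta e^{\delta|r|^2}$ for every $\delta>0$, locally uniformly in $L$. Hence
$$R(L,\Sigma)=\mathbb E\,g(L,\Sigma^{1/2}\xi)$$
is finite and continuous on $U\times\mathbb S_+$, including at singular $\Sigma$. It is convex in $L$. By Fubini's theorem and propriety,
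$$R(A,q(A))\le R(L,q(A))\qquad(A,L\in U). \tag{11}$$

*Step 4: propriety at the boundary.* For $A\in\bar{\mathcal C}$, write $A_\epsilon=\epsilon L_0+(1-\epsilon)A$. Let $\bar g(\cdot,r)$ be the closure of $g(\cdot,r)$. By convexity, $[g(A_\epsilon,r)-g(L_0,r)]/(1-\epsilon)$ increases as $\epsilon\downarrow0$. So (F1) and monotone convergence give
$$\bar R(A,\Sigma):=\mathbb E\,\bar g(A,\Sigma^{1/2}\xi)=\lim_{\epsilon\downarrow0}R(A_\epsilon,\Sigma)\in(-\infty,\infty].$$
In particular, $\bar R(A,\Sigma)\ge\inf_UR(\cdot,\Sigma)$.

For $A,L\in U$, convexity and (11) give
$$R(A_\epsilon,q(A))\le\epsilon R(L_0,q(A))+(1-\epsilon)R(L,q(A)).$$
For fixed $\epsilon>0$, this extends by continuity to $A\in\bar{\mathcal C}$. Letting $\epsilon\downarrow0$ yields
$$\bar R(A,q(A))=\inf_UR(\cdot,q(A))\in\mathbb R\qquad(A\in\bar{\mathcal C}). \tag{12}$$

*Step 5: no lines.* Suppose $\pm B\in\mathcal K$ with $B\ne0$. A closed convex set containing a line is invariant under translation along it, so $U+\mathbb RB=U$.

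For $t>0$, both $tB$ and $-tB$ are factors of $\Sigma_t=t^2BB^\top$. By (12), both minimize $\bar R(\cdot,\Sigma_t)$, with a finite value. Hence
$$\bar g(tB,r)+\bar g(-tB,r)-2\bar g(0,r)$$
is integrable under $r\sim\mathcal N(0,\Sigma_t)$ and has nonpositive mean. It is nonnegative by convexity, so it vanishes almost surely.

All these laws are equivalent to Lebesgue measure on the range of $B$. Take $t=1,2,\dots$. For almost every $r$ in that range, $\bar g(\cdot,r)$ is finite and affine on $\mathbb RB$. By (F2), $g(\cdot,r)$ is affine on $L_0+\mathbb RB$. Letting $r\to0$, we obtain for every integer $t$
$$\int\rho(z)\big[f(z,L_0+tB;z)+f(z,L_0-tB;z)-2f(z,L_0;z)\big]\,dz=0 .$$

The bracket is nonnegative, and $\rho$ may be positive on any given ball. Thus $t\mapsto f(z,L_0+tB;z)$ is affine for almost every $z\in\mathbb R^N$. Applying (F2) jointly in $(\mu,L)$ shows that $t\mapsto f(0,L_0+tB;z)$ is affine for the same $z$. Its expectation under $\mathcal N(0,q(L_0))$ is then affine in $t$. But strict propriety and Step 1 give it a unique minimum at $t=0$, a contradiction.

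*Step 6: conclusion.* Lemma B.2 gives $\mathbb S_+W\subset\mathcal K\subset\bar{\mathcal C}$. By Step 1, the affine hull of $\mathcal C$ is $\mathbb SW$. The set $\mathbb S_{++}W$ is open in this hull and contained in $\bar{\mathcal C}$, so it lies in $U$.

Conversely, let $AW\in\mathcal C$ with $A\in\mathbb S$. The segment from $W$ to $AW$ lies in $\mathcal C$, so it consists of matrices of rank $N$. No matrix on the segment from $I$ to $A$ is therefore singular, and $A\succ0$. ∎

The next result treats two common parameterizations that are not factor heads.

**Proposition B.3.** *No translation-invariant strictly proper score is both convex and Lipschitz in either of the following parameterizations:*

*(a) $(\mu,\Sigma)$;*

*(b) $(b,A)=(A\mu,A)$, where $A$ is $\Sigma^{-1}$, $\Sigma^{-1/2}$ or the inverse Cholesky factor.*

**Proof.** (a) Write the score as $f(\Sigma,z-\mu)$, with $f$ convex and Lipschitz. Let $k=\lim_{t\to\infty}f(tI,0)/t$. The convex function $t\mapsto\mathbb Ef(tI,\xi)$ has asymptotic slope $k$ and a unique minimum, so $k>0$. Under $\mathcal N(0,tI)$, the correct forecast has expected score $kt+o(t)$. The forecast $\mathcal N(0,I)$ has expected score $O(\sqrt t)$. This contradicts propriety for large $t$.

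(b) Translation invariance gives the score the form $f(A,Az-b)$, with $f$ convex and $G$-Lipschitz. The slope $k(y)=\lim_{t\to\infty}f(A,ty)/t$ is finite and independent of $A$. Compare the parameters $(0,2A)$ and $(0,A)$ at $z=tA^{-1}y$:
$$|f(2A,2ty)-f(A,ty)|\le G\|A\|.$$
Dividing by $t$ gives $2k(y)=k(y)$, so $k\equiv0$. A convex function with zero asymptotic slope in every direction is constant. The score therefore ignores $\mu$ and is not strictly proper. ∎

## C Scores with the Entropy of MVG-CRPS

**Theorem C.1.** *Let $N\ge2$. Suppose a translation-invariant proper score is convex in $(\mu,L)$, where $L=\Sigma^{1/2}$, and has entropy $\operatorname{tr}L/\sqrt\pi$. Then, for a fixed $b\in\mathbb R^N$, it equals*
$$\frac{r^\top L^{-1}r+\operatorname{tr}L}{2\sqrt\pi}+b^\top r,\qquad r=z-\mu .$$

**Proof.** Write the score as $f(L,r)$, which is jointly convex and hence continuous. For each $x\in\mathbb R^N$, the function $L\mapsto f(L,Lx)$ is convex, and its Gaussian average over $x$ is linear. Its midpoint convexity gaps are thus nonnegative, continuous in $x$ and of mean zero. They vanish, so $L\mapsto f(L,Lx)$ is affine for every $x$.

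Choose an affine function supporting $f$ at $(I,x)$, and let $p(x)$ be its slope in $r$. Along $L\mapsto(L,Lx)$, the gap between $f$ and this support is affine, nonnegative and zero at the interior point $I$. It therefore vanishes identically. So $p(x)$ is a subgradient of $f(L,\cdot)$ at $Lx$ for every $L\succ0$.

Monotonicity of subgradients now gives
$$(p(x)-p(x'))^\top L\,(x-x')\ge0\qquad\text{for all }L\succ0,$$
and by continuity for all $L=uu^\top$. If $p(x)-p(x')$ and $x-x'$ were linearly independent, some $u$ would have inner products $1$ and $-1$ with them, violating the inequality. Hence $p(x)-p(x')=\alpha(x,x')(x-x')$ for a scalar $\alpha(x,x')$.

For linearly independent $x,x'$, the triangle $0,x,x'$ shows that $\alpha(x,0)=\alpha(x',0)$. Since $N\ge2$, it follows that $p(x)=\alpha x+b$ with $\alpha$ constant. Integrating in $r$ gives
$$f(L,r)=\tfrac\alpha2\,r^\top L^{-1}r+b^\top r+k(L).$$
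The entropy assumption gives $k(L)=(\pi^{-1/2}-\alpha/2)\operatorname{tr}L$. Under $\mathcal N(0,I)$, the forecast $(\mu,L)=(0,tI)$ has expected score $N[\alpha/(2t)+(\pi^{-1/2}-\alpha/2)t]$. Stationarity at $t=1$ forces $\alpha=\pi^{-1/2}$. ∎

## D Gradient Bounds and Training Procedure

**Theorem D.1.** *Let $\Theta$ be the set defined in Section 4.3.*

*(a) There is an absolute constant $c>0$ such that the resolvent score satisfies $D(\theta',\theta)\ge c\|\theta'-\theta\|^2$ on $\Theta$ for every $N$.*

*(b) If any score is $G$-Lipschitz on $\Theta$ and satisfies $D(\theta',\theta)\ge a\|\theta'-\theta\|^2$ there, then $G\ge a\sqrt{N(N+1)}$.*

Part (b) adapts the classical argument that bounds gross-error sensitivity from below (Hampel et al., 1986).

**Proof.** (a) We use (7) and (8). Consider the event $\sqrt N/2\le|\xi|\le2\sqrt N$. Its probability is positive for each $N$ and tends to one, so it is at least an absolute constant.

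On this event, $\tau\in[\frac12,4]$ and $\tau'\in[\frac14,\frac{17}4]$. The spectra of $X$ and $X'$ therefore lie in $J=[\frac15,8]$. Restricting (4) to $T\le1$ bounds $\min_J\psi'$ below by an absolute constant.

Put $e=(L'-L,\ \mu-\mu')$. By (6) and (7), for an absolute constant $c_1>0$,
$$\mathcal B\ \ge\ c_1\Big\|(L',r')-\frac{\tau'}{\tau}(L,r)\Big\|^2\ \ge\ c_1\operatorname{dist}\big(e,\ \mathbb R\cdot(L,r)\big)^2 .$$

The event is symmetric under $r\mapsto-r$. Let $v_\pm$ be the unit vectors along $(L,\pm r)$. Since $|r|^2/\|L\|^2\in[\frac1{16},16]$, we have $|\langle v_+,v_-\rangle|\le\frac{15}{17}$. The squared distances from $e$ to the two lines sum to
$$2\|e\|^2-\langle e,v_+\rangle^2-\langle e,v_-\rangle^2\ \ge\ \big(1-|\langle v_+,v_-\rangle|\big)\|e\|^2\ \ge\ \tfrac2{17}\|e\|^2 .$$
Off the event, $\mathcal B\ge0$. Taking expectations proves (a).

(b) Fix $\mu=0$, write the score as $f(L;z)$, and let $\varphi_L$ be the density of $\mathcal N(0,L^2)$. By the theorems of Rademacher and Fubini, there is an $L$ with $I\prec L\prec2I$ at which $f(\cdot\,;z)$ is differentiable for almost every $z$.

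For $B\in\mathbb S$ with $\|B\|=1$ and small $t$, adding the two divergences gives
$$2at^2\le\int[f(L+tB;z)-f(L;z)]\,[\varphi_L(z)-\varphi_{L+tB}(z)]\,dz .$$
Divide by $t^2$ and let $t\to0$. Dominated convergence yields $2a\le-\mathbb E[\langle\nabla f,B\rangle\,\ell_B]$, where
$$\ell_B=\xi^\top L^{-1}B\,\xi-\operatorname{tr}(L^{-1}B),\qquad\mathbb E\,\ell_B^2\le2\|L^{-1}B\|^2\le2 .$$
Sum over an orthonormal basis of $\mathbb S$ and apply the Cauchy–Schwarz inequality. This gives $2ad\le G\sqrt{2d}$, which is the claim. ∎

**Corollary D.2.** *Let $\theta_*=(\mu_*,L_*)\in\Theta$ and $0\le\varepsilon\le\frac12$. Let $z_1,\dots,z_n$ be independent draws from $(1-\varepsilon)\mathcal N(\mu_*,L_*^2)+\varepsilon Q$, where $Q$ is any distribution. From any $\theta_1\in\Theta$, run stochastic subgradient descent on the resolvent score, with projection onto $\Theta$ and steps $\eta_t=4/(c(t+1))$. Then*
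$$\mathbb E\|\theta_{n+1}-\theta_*\|^2\le\frac{49N^2}{c^2}\Big(\frac{16}{n+1}+4\varepsilon^2\Big).$$

**Proof.** We use the weighted recursion of Lacoste-Julien et al. (2012). Put $G=7N$ and $e_t=\theta_t-\theta_*$, and let $g_t$ be the subgradient used at step $t$. Convexity, Theorem D.1(a) and $\|g_t\|\le G$ give
$$\mathbb E[\langle g_t,e_t\rangle\mid\theta_t]\ \ge\ (1-\varepsilon)c\|e_t\|^2-\varepsilon G\|e_t\|\ \ge\ \frac c4\|e_t\|^2-\frac{\varepsilon^2G^2}c .$$
Projection does not increase the distance to $\theta_*$. So $a_t=\mathbb E\|e_t\|^2$ satisfies
$$a_{t+1}\le\frac{t-1}{t+1}\,a_t+\frac{G^2}{c^2}\Big(\frac{8\varepsilon^2}{t+1}+\frac{16}{(t+1)^2}\Big).$$
Multiply by $t(t+1)$, sum over $t=1,\dots,n$, and divide by $n(n+1)$. ∎
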